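# Convergence Lower Bounds of Stochastic Gradient Descent in Homogeneous Neural Networks with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity lets stochastic gradient descent (SGD) keep a generalization bound with stepsizes of order $1/\sqrt t$, and Ma et al. (2026) obtain polynomial convergence for these stepsizes under further conditions. We show that when labels are flipped at random, this speed is incompatible with learning the classifier. Take any homogeneous network with a smooth loss and a regular input distribution. For all but countably many targets, multi-pass SGD cannot both approach the Bayes error and reduce its excess training loss at rate $(\log T)^{-3-\varepsilon}$. A network with two weights attains $(\log T)^{-3}$. For $(\gamma,\beta)$-approximately smooth losses with small $\gamma$, we determine the optimal polynomial exponent, which is linear in $\gamma$.

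## 1 Introduction

Stability bounds for SGD on non-convex losses usually ask for stepsizes $O(1/t)$ (Hardt et al., 2016), which make training slow. Ma et al. (2026) found a way around this for homogeneous networks trained on noisy labels with the loss $\max\{0,-y\hat y\}$. The noise keeps the loss positive, so the weight norm shrinks. In a three-homogeneous network, a stepsize $\Omega(1/\sqrt t)$ then acts on the direction of the weights as a stepsize $\Theta(1/t)$.

If the loss is smooth, or nearly so, this yields a generalization bound over many passes. Their Theorem 2 adds polynomial convergence of the training loss, under a Polyak–Łojasiewicz (PL) inequality and further conditions. Their Example 1 illustrates the two conclusions together, with a loss that does not depend on the data.

Both conclusions concern the surrogate loss. How fast can training be if it must also learn the labels? One might seek a fast rate through (a) a better or overparameterized architecture, (b) a better stepsize schedule, or (c) a small kink in the loss, which approximate smoothness permits.

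In this paper, we determine what each option can achieve. With a smooth loss, no architecture beats a logarithmic rate, and no nonincreasing schedule with a small initial step improves on the exponent attained by $1/\sqrt t$. A kink of size $\gamma$ gives a polynomial rate, but only with an exponent proportional to $\gamma$.

### 1.1 Our Results in More Detail

The labels come from a target classifier that the network can represent, and each is flipped with probability $q<1/2$. The Bayes error is therefore $q$. We make two assumptions.

- **Lipschitz and Approximately Smooth** (Assumption 1). This follows from the corresponding assumption of Ma et al.
- **Regular Inputs** (Assumption 2). Inputs do not concentrate on decision boundaries, and averaging over them smooths the loss. This assumption is ours. Proposition 1 verifies it for a class of networks of arbitrary width and depth.

Theorem 1 shows that for smooth losses and all but countably many targets, the two properties

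$$\hat{\mathcal L}(v_t)-\min\hat{\mathcal L}=O\big((\log t)^{-3-\varepsilon}\big)\qquad\text{and}\qquad \text{test error}\to q$$

hold together with vanishing probability. Here $v_t$ is the direction of the weights and $\hat{\mathcal L}$ is the training loss. The theorem applies to every network and input distribution satisfying the assumptions.

**Sharpness and Extensions.** *First*, the exponent $3$ is attained (Theorem 3). *Second*, the best rate for the stepsize $1/t$ is $(\log\log t)^{-3}$, which gives a separation from $1/\sqrt t$ with matching bounds on both sides. *Third*, for $\gamma>0$ the best rate is $t^{-2\alpha_*}$, where $\alpha_*$ is an explicit multiple of $\gamma$, provided $\alpha_*<1/2$ (Theorem 4).

**Proof Key Insights.** The loss vanishes on correctly classified points. If it is also smooth, its gradient is small near the decision boundary for both labels. But those points are the only ones that distinguish two nearby targets.

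We run SGD for two targets at distance $\Delta$, with the same inputs and label flips. Suppose both runs approach Bayes-optimal minimizers at a summable rate. Then the labels that differ move the runs apart by only a small fraction of $\Delta$, so the runs cannot both succeed. Among uncountably many targets, however, some close pair would succeed together with substantial probability.

### 1.2 Related Works

| | Model | Hard problems | What is limited |
|---|---|---|---|
| Barkai et al. (1994) | Linear | General input distributions | Consistency of the perceptron algorithm |
| Long and Servedio (2010); Diakonikolas et al. (2019) | Linear | Constructed distributions | Consistency of convex surrogates |
| Frongillo and Waggoner (2021); Mao et al. (2024) | Unrestricted scores | Worst-case distributions | Conversion of surrogate loss to error |
| Zhang et al. (2022) | Constructed losses | Constructed datasets | Stability of SGD |
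| This paper | Homogeneous networks | All regular distributions, all but countably many targets | Speed of consistent SGD |

**Learning with Label Noise.** Apart from Ma et al., the closest work is Barkai et al. (1994). They find that the perceptron algorithm need not reach the best classifier on noisy labels, and they modify it to obtain a polynomial learning curve. Bylander (1994) and Diakonikolas et al. (2020) also obtain polynomial guarantees for noisy halfspaces. Their updates are nonzero on correctly classified points, so our lower bounds do not apply to them.

**The Cost of Smooth Surrogates.** Smoothness weakens the conversion of surrogate loss into classification error (Mahdavi et al., 2014), typically by a square root (Frongillo and Waggoner, 2021; Mao et al., 2024). Such a conversion still turns polynomial rates into polynomial rates. Here the surrogate loss itself cannot converge polynomially.

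**Techniques.** We adapt the coupling of Hardt et al. (2016), changing the target where they change one sample. Excluding a small set of targets is in the spirit of Le Cam's (1953) theorem on superefficiency. Unlike the non-convergence theorem of Pemantle (1990), our argument needs no lower bound on the gradient noise. Bounding the length of a path by the decay of its loss is a standard step in Łojasiewicz-type arguments (Absil et al., 2005).

## 2 Homogeneity and Label Noise

**Networks and Loss.** Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, $D\ge2$. The network satisfies $\Phi(sw;x)=s^H\Phi(w;x)$ for $s>0$, with $H>2$. The loss is
$$\ell(w;x,y)=\max\{0,-y\Phi(w;x)\}.$$
Its $u$-th power is covered by replacing $\Phi$ with $\Phi|\Phi|^{u-1}$. We fix a measurable, $(H-1)$-homogeneous field $\nabla\ell$ that equals the gradient wherever the gradient exists.

**Distributions and Targets.** Fix the law of $X\in\mathbb R^d$, and put
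$$f_v=\operatorname{sign}\Phi(v;\cdot),\qquad \rho(f,f')=\Pr(f(X)\ne f'(X)).$$
The targets form the set $\mathcal F=\{f_v:v\in\mathbb S\}$, where classifiers at distance zero are identified. For a target $f$, the label is $Y=\xi f(X)$, where $\xi$ is an independent sign with $\Pr(\xi=-1)=q\in(0,1/2)$. The test error and the set of Bayes-optimal directions are
$$\operatorname{err}(v)=q+(1-2q)\rho(f_v,f),\qquad B_f=\{v\in\mathbb S:\rho(f_v,f)=0\}.$$

Following Ma et al., we evaluate losses on the sphere. Let $\mathcal L_f(w)=\mathbb E\,\ell(w/\|w\|;X,Y)$ and $\sigma^2=\min\mathcal L_f$. Let $\hat{\mathcal L}$ be the corresponding average over $n$ independent samples.

**Algorithm.** SGD starts from a possibly random unit vector $w_0$ and updates $w_{t+1}=w_t-\eta_t\nabla\ell_t(w_t)$, sampling from the training set with replacement. We write $n=\infty$ for online SGD, which draws a fresh sample at every step. Put
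$$v_t=\frac{w_t}{\|w_t\|},\qquad \tilde\eta_t=\eta_t\|w_t\|^{H-2},\qquad \operatorname{gap}(t)=\hat{\mathcal L}(v_t)-\min\hat{\mathcal L}.$$
The initialization is independent of the data. Neither its law nor the stepsize rule depends on $f$ or $n$.

**Stepsizes.** We consider two families, with $L,\gamma,\beta$ as in Assumption 1 below.

- **(S1)** The rule of Ma et al.: $\tilde\eta_t=c/(t+U)$, with $c>0$ and $U\ge\max\{1,2cL\}$. Set $k_t=1/(t+U)$.
- **(S2)** For $\gamma=0$, any deterministic, nonincreasing, non-summable $\eta_t$ with $\eta_0\le\eta_*$. Here $\eta_*\le1$ depends only on $H,L,\beta$. Set $k_t=\eta_t/(1+\sum_{s<t}\eta_s)$.

In both cases $k_t\le1/(t+1)$, and $\tilde\eta_t$ is of order $k_t$ (Lemma 2). The *effective time* is
$$\tau_t=1+\sum_{s<t}k_s,$$
which tends to infinity. It is $\Theta(\log t)$ for (S1), for constant stepsizes, and for $\eta_t\propto1/\sqrt{t+1}$. It is $\Theta(\log\log t)$ for $\eta_t\propto1/(t+1)$.

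## 3 Lower Bounds Under Smoothness

We state the assumptions in Section 3.1, the lower bounds in Section 3.2, and the matching example in Section 3.3.

### 3.1 Assumptions

**Assumption 1 (Lipschitz, Approximately Smooth).** For every sample, $\ell$ is $L$-Lipschitz on the unit ball. For all $v,v'\in\mathbb S$,
$$\|\nabla\ell(v)\|\le L,\qquad \|\nabla\ell(v)-\nabla\ell(v')\|\le2\gamma+\beta\|v-v'\|.$$

The last inequality is the consequence of $(\gamma,\beta)$-approximate smoothness that Ma et al. use. The loss is smooth when $\gamma=0$.

**Assumption 2 (Regular Inputs).** There are $K,\Lambda>0$ such that, for all $v,v'\in\mathbb S$ and $f,f'\in\mathcal F$:

- (a) $\Pr(\Phi(v;X)=0)=0$ and $\rho(f_v,f_{v'})\le K\angle(v,v')$.
- (b) $\mathbb E\sup_{u\in\mathbb S,\ \|u-v\|\le s}\|\nabla\ell(u;X,y)-\nabla\ell(v;X,y)\|\le\Lambda s$ for $s>0$ and $y=\pm1$.
- (c) $\mathcal L_f$ is $C^2$ away from the origin, and $\|\nabla^2\mathcal L_f(v)-\nabla^2\mathcal L_{f'}(v')\|\le\Lambda(\|v-v'\|+\rho(f,f'))$.

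Part (a) implies the condition $\sigma^2>0$ of Ma et al. Like that condition, it excludes networks that vanish identically at some point of the sphere. It also makes $\mathcal F$ compact and connected, so $\mathcal F$ is uncountable once the network represents two different classifiers.

**Proposition 1 (Construction).** Let $X$ have a $C^\infty$, compactly supported density on $\mathbb R^d$ or on a sphere. Let $g(v;x)$ be jointly $C^\infty$, with $\nabla_xg\neq0$ wherever $g=0$. Let $\varphi(s)=a_0s+a_1s|s|$, where $a_0,a_1\ge0$ are not both zero. Then
$$\Phi(w;x)=\|w\|^H\varphi\big(g(w/\|w\|;x)\big)$$
satisfies Assumptions 1 and 2 with $2\gamma=a_0\sup\|\nabla_vg\|$. The supremum is over $\mathbb S$ and the support of $X$, and gradients on spheres are tangential.

For example, $g$ can be a residual network of any size with smooth activations, blocks with invertible Jacobians, and a fixed nonzero linear readout.

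The following observation underlies all our lower bounds.

**Lemma 1.** If $m\in B_f$, then for almost every $x$ and all $v\in\mathbb S$,
$$\nabla\ell(m;x,f(x))=0,\qquad \|\nabla\ell(v;x,f(x))\|\le2\gamma+\beta\|v-m\|.$$

Indeed, $f(x)\Phi(m;x)>0$ for almost every $x$, so the loss vanishes near $m$. Assumption 1 then gives the inequality.

### 3.2 Lower Bounds for Every Network

A *horizon* is a sequence $T_n\to\infty$ with $T_n\le n^p$ for some fixed $p\ge1$. This covers the whole range in which the generalization bound of Ma et al. is nontrivial. Proofs are in the appendix.

**Theorem 1 (Fast or Consistent).** Let Assumptions 1 and 2 hold with $\gamma=0$, and use (S1) or (S2). For all but countably many $f\in\mathcal F$, the following holds. Let
$$r(t)=A\,\tau_t^{-3-\varepsilon},\qquad A,\varepsilon>0.$$
Then for every horizon $T_n$ and every sequence $\omega_n\to0$,
$$\lim_{n\to\infty}\Pr\Big(\operatorname{gap}(t)\le r(t)\text{ for all }t\le T_n,\ \text{ and }\ \operatorname{err}(v_{T_n})\le q+\omega_n\Big)=0.$$

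**Corollary 1.** For the same targets, suppose that $\mathbb E\operatorname{gap}(t)\le r(t)$ for all large $n$ and all $t\le T_n$. Then $\liminf_n\mathbb E\operatorname{err}(v_{T_n})>q$.

**Remark: Comparison with Polynomial Convergence.** Theorem 2 of Ma et al. bounds $\mathbb E\operatorname{gap}(t)$ by a negative power of $t$. If such a bound holds with constants independent of $n$, Corollary 1 says that SGD fails to learn the Bayes classifier, outside a countable set of targets. Their "Bayesian optimal" value is the surrogate minimum $\sigma^2$, so there is no contradiction. But their guarantee cannot be extended to the classification error.

Theorem 1 rests on a statement about individual trajectories. Define
$$\zeta_f(v)=\|\nabla\mathcal L_f(v)\|+\max\{0,-\lambda_{\min}(\nabla^2\mathcal L_f(v))\}.$$
This function is Lipschitz on $\mathbb S$ and vanishes at local minimizers.

**Theorem 2 (No Summable Approach).** Let Assumptions 1 and 2 hold with $\gamma=0$. Run online SGD with $\tilde\eta_t=a_t\|w_t\|^\kappa\le1/(2L)$, where $a_t>0$ is deterministic and $\kappa\ge0$. For all but countably many $f$,
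$$\sum_t\tilde\eta_t\big[\operatorname{dist}(v_t,B_f)+\zeta_f(v_t)\big]=\infty$$
almost surely on the event $\{\sum_t\tilde\eta_t=\infty,\ \sum_t\tilde\eta_t^2<\infty\}$.

**Remark: Test Error.** Suppose that $B_f$ consists of local minimizers and that $\operatorname{dist}(v,B_f)\le C\rho(f_v,f)$. Then Theorem 2 gives $\sum_t\tilde\eta_t(\operatorname{err}(v_t)-q)=\infty$. Under (S1) or (S2), the excess error is therefore almost surely not $O(\tau_t^{-1-\varepsilon})$, even with unlimited data.

### 3.3 A Matching Example

Let $X$ be uniform on the unit circle, let $w\in\mathbb R^2$, and take
$$\Phi(w;x)=\|w\|^H\varphi(\langle w/\|w\|,x\rangle),\qquad \varphi(s)=2\gamma s+s|s|.\tag{1}$$
By Proposition 1, both assumptions hold with this $\gamma$. We can take $K=1/\pi$.

**Theorem 3 (Tightness).** Take $\gamma=0$ in (1), and fix $w_0$, $\delta>0$ and a horizon. Use (S1) with $U$ sufficiently large, or (S2) with $\eta_0$ sufficiently small. Let the target be any $f_{v^*}$ with $\angle(w_0,v^*)\in[\pi/4,3\pi/4]$. For all large $n$, with probability at least $1-\delta$,
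$$\operatorname{err}(v_t)-q=\Theta(\tau_t^{-1}),\qquad \operatorname{gap}(t)=\Theta(\tau_t^{-3})\qquad\text{for all }t\le T_n.$$
The implied constants do not depend on $n$ or $t$.

**Remark: Separation Between Stepsizes.** Consistent training can achieve $(\log t)^{-3}$ with stepsize $1/\sqrt t$. With stepsize $1/t$, no network achieves $(\log\log t)^{-3-\varepsilon}$ outside a countable set of targets. In the example, excess error $\epsilon$ requires $\exp(\Omega(1/\epsilon))$ iterations with the first stepsize, and doubly exponentially many with the second.

**Remark: Exceptional Targets Exist.** A target can be built into the network. Take $\gamma=0$ in (1) and multiply $\Phi$ by $2-\langle w/\|w\|,v^*\rangle$. For the target $f_{v^*}$, rule (S1) with small $c$ and large $U$ is then consistent at a polynomial rate with high probability (Appendix A.6).

## 4 Lower Bounds Beyond Smoothness

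For $\gamma>0$, labels near the decision boundary have an effect of order $\gamma$. Under (S1), define
$$\alpha_*=2c\gamma K(1-2q).$$

**Theorem 4 (Optimal Exponent).** Let Assumptions 1 and 2 hold, use (S1), and suppose that $0<\alpha_*<1/2$.

- (a) For every $\alpha>\alpha_*$, the conclusions of Theorem 1 and Corollary 1 hold with $r(t)=A(t+1)^{-2\alpha}$.
- (b) For the network (1), $U$ sufficiently large, and any horizon with $2p\alpha_*<1$, the conclusion of Theorem 3 holds with
$$\operatorname{err}(v_t)-q=\Theta\big((t+1)^{-\alpha_*}\big),\qquad\operatorname{gap}(t)=\Theta\big((t+1)^{-2\alpha_*}\big).$$

The constant in $\alpha_*$ is therefore exact. Part (b) allows $p>1$, so it includes multi-pass training.

**Remark: Passes Versus Speed.** In our notation, the generalization bound of Ma et al. is
$$(Lm_2)^{\frac1{m_1+1}}\Big(1+\frac1{m_1}\Big)\frac{T^{m_1/(m_1+1)}}n,\qquad m_2=4c(L+\gamma n),\quad m_1\ge4.$$
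If it is at most $1$ after $P=T/n$ passes, then $4cL\gamma P^{m_1}\le1$. Hence
$$2\alpha_*\le\frac{K}{L\,P^{m_1}}.$$
The more passes that bound certifies, the smaller the best convergence exponent compatible with learning the target.

## 5 Conclusion

Under random label noise, the smoothness that makes SGD stable on homogeneous networks also makes it slow to learn. For smooth losses, the optimal rate of consistent training is $\tau_t^{-3}$, up to an arbitrarily small change in the exponent. For approximately smooth losses with $\alpha_*<1/2$, it is $t^{-2\alpha_*}$ in the same sense.

The results are asymptotic for a fixed network, and they require noise that does not depend on the target. We have not verified Assumption 2 for networks with hidden ReLU layers, and we do not know whether its part (c) can be removed.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
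- N. Barkai, H. S. Seung, H. Sompolinsky. On-line learning of dichotomies. *NIPS*, 1994.
- T. Bylander. Learning linear threshold functions in the presence of classification noise. *COLT*, 1994.
- I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
- R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.
- P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
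- W. Ma, Y. Sui, J. Teng, B. Wang, J. Xu, J. Yang. Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936, 2026.
- M. Mahdavi, L. Zhang, R. Jin. Binary excess risk for smooth convex surrogates. arXiv:1402.1792, 2014.
- A. Mao, M. Mohri, Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: Tightness analysis and improved bounds. *UAI*, 2022.

# Appendix

## A Theoretical Results

Section A.1 collects basic estimates, and Section A.2 proves Proposition 1. Sections A.3 and A.4 contain the two coupling arguments for online SGD. Section A.5 transfers them to multi-pass SGD, and Section A.6 analyzes the example.

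### A.1 Notations and Technical Lemmas

Write $h_t=\tilde\eta_t$, and let $\mathbb E_t$ denote expectation given the past before step $t$. Constants $C$ may change from line to line. They never depend on $t$, on $n$, or on the pair of targets being coupled.

By Assumption 2(b), at each fixed $v$ the field $\nabla\ell$ is almost surely continuous, so $\ell$ is almost surely differentiable there. Put $P_v=I-vv^\top$. Dominated convergence and Euler's identity give
$$\mathbb E\,P_v\nabla\ell(v)=\nabla\mathcal L_f(v),\qquad\mathbb E\langle v,\nabla\ell(v)\rangle=H\mathcal L_f(v).$$
By homogeneity, Assumption 2(c) extends with a larger constant to the shell $1/2\le\|w\|\le1$, where the Hessians are uniformly bounded. This shell contains every chord of $\mathbb S$ of length at most $1$. Also, $\rho(f_v,f_{v'})\le2K\|v-v'\|$.

The state $u_t=(v_t,\log\|w_t\|)$ evolves by $u_{t+1}=u_t+F(v_t,h_t\nabla\ell_t(v_t))$, where
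$$F(v,z)=\Big(\frac{v-z}{\|v-z\|}-v,\ \log\|v-z\|\Big)=-(P_vz,\langle v,z\rangle)+Q(v,z).$$
The functions $F$ and $Q$ are smooth for $\|z\|\le1/2$. At $z=0$, $F$ vanishes, and so do $Q$ and $\partial_zQ$. Hence, for $\|z\|,\|z'\|\le s\le1/2$,
$$\begin{aligned}\|F(v,z)-F(v',z')\|&\le C\,(s\|v-v'\|+\|z-z'\|),\\ \|Q(v,z)-Q(v',z')\|&\le Cs\,(s\|v-v'\|+\|z-z'\|).\end{aligned}\tag{2}$$

**Lemma 2 (Effective Stepsize).** Under (S2), we have $k_t/C\le h_t\le\eta_0\le1/(4L)$. Suppose also that $\mathbb E_t\ell_t(v_t)\ge\sigma^2/2$ for all $t$. Then for each $\delta>0$ there is $C_\delta$, independent of the schedule, such that
$$\Pr(h_t\le C_\delta k_t\text{ for all }t)\ge1-\delta.$$

*Proof.* The loss is nonnegative and has a Lipschitz gradient near $\mathbb S$. Evaluating it after a short gradient step gives $\|\nabla\ell(v)\|^2\le C_0\ell(v)$ on $\mathbb S$. Take $\eta_*=\min\{1,H/C_0,1/(4L)\}$, and abbreviate $\ell_t=\ell_t(v_t)\le L/H$.

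If $h_t\le\eta_*$, the norm recursion of Ma et al. gives
$$\frac{\|w_{t+1}\|^2}{\|w_t\|^2}=1-2Hh_t\ell_t+h_t^2\|\nabla\ell_t(v_t)\|^2\in[1-2Hh_t\ell_t,\ 1-Hh_t\ell_t]\subset[\tfrac12,1].$$
By induction, the norm is nonincreasing and $h_t\le\eta_0$.

Put $N_t=\|w_t\|^{2-H}$, so that $h_t=\eta_t/N_t$. The display shows that $N_{t+1}-N_t=\Theta(\eta_t\ell_t)$. Thus $N_t=\Theta(1+\sum_{s<t}\eta_s\ell_s)$, which gives $h_t\ge k_t/C$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s<t}\eta_s(\sigma^2/4-\ell_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{s<t}\eta_s\ell_s\ge\max\Big\{0,\ \frac{\sigma^2}4\sum_{s<t}\eta_s-\log\frac1\delta\Big\}\quad\text{for all }t.$$
This gives the upper bound. ∎

Put $e_n=n^{-1/2}\log n$. Call a training set *regular* if, for all $v\in\mathbb S$,
$$|\hat{\mathcal L}(v)-\mathcal L_f(v)|\le e_n,\qquad\Big\|\frac1n\sum_iP_v\nabla\ell(v;X_i,Y_i)-\nabla\mathcal L_f(v)\Big\|\le e_n.$$

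**Lemma 3.** The training set is regular with probability tending to $1$.

*Proof.* Take a $1/n$-net of $\mathbb S$ with at most $(3n)^D$ points. At each point, apply Hoeffding's inequality to the loss, to the coordinates of its gradient, and to the oscillation in Assumption 2(b) with $s=1/n$. With probability tending to $1$, all deviations are $O(\sqrt{\log n/n})$. The Lipschitz and oscillation bounds extend these estimates to $\mathbb S$. ∎

In particular, Lemma 2 applies to online SGD, and conditionally on any regular training set when $n$ is large.

### A.2 Proof of Proposition 1

Take $\nabla\ell=-y\mathbf 1\{y\Phi<0\}\nabla\Phi$. On $\mathbb S$, the field $\nabla\Phi=H\varphi(g)v+\varphi'(g)\nabla_vg$ is bounded and Lipschitz. If the indicator differs at $v$ and $v'$, then $|g|\le C\|v-v'\|$ at both points. At both points, therefore, $\|\nabla\Phi\|\le2\gamma+C\|v-v'\|$. This proves Assumption 1.

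By compactness, there is $s_0>0$ such that $\nabla_xg\ne0$ on the support wherever $|g|\le s_0$. A partition of unity and a change of variables show that $g(v;X)$ has a density on $(-s_0,s_0)$ that is smooth jointly in its argument and in $v$. Thus $\Pr(|g(v;X)|\le s)\le Cs$. Together with the previous paragraph, this gives Assumptions 2(a) and 2(b).

For 2(c), write
$$\mathcal L_f=\tfrac12\mathbb E|\varphi(g)|-(\tfrac12-q)\,\mathbb E[f(X)\varphi(g)].$$
The first term is smooth: use the density near $g=0$, and differentiate under the expectation elsewhere. With $g$ extended $0$-homogeneously, the last expectation has Hessian
$$\mathbb E\,f(X)\big[2a_1\operatorname{sign}(g)\nabla g\nabla g^\top+\varphi'(g)\nabla^2g\big].$$
This is Lipschitz in $f$ because the bracket is bounded, and Lipschitz in $v$ by 2(a). ∎

### A.3 Proof of Theorem 2

Run SGD for all targets with the same $w_0$ and the same sequence $(X_t,\xi_t)$. Put $d_t=\operatorname{dist}(v_t,B_f)$ and
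$$b_t^f=h_t^2+h_t\big(d_t+\zeta_f(v_t)\big).$$

**Step 1: Two close targets succeed together.** Suppose the theorem fails. Then for some $p_0>0$, uncountably many $f$ satisfy $\Pr(\sum h_t=\infty,\ \sum b_t^f<\infty)>p_0$.

Fix $\epsilon>0$. There is $t_0\ge1$ such that, for uncountably many $f$, the event
$$G_f=\Big\{\sum_th_t=\infty,\ \sum_{t\ge t_0}b_t^f\le\epsilon\Big\}$$
has probability at least $p_0$. By compactness of $\mathcal F$, infinitely many of these targets lie in a set of diameter at most $p_0^2/(4t_0)$.

Among any $N\ge2/p_0$ events of probability at least $p_0$, two intersect with probability at least $p_0^2/2$. Indeed, if $S\ge Np_0$ is the sum of their probabilities, Cauchy–Schwarz gives $\sum_{i\neq j}\Pr(G_i\cap G_j)\ge S^2-S\ge N^2p_0^2/2$.

Choose such a pair $f\ne f'$, and put $\Delta=\rho(f,f')>0$. Primes refer to the run for $f'$. Let $\mathcal E$ be the event that $f(X_t)=f'(X_t)$ for all $t<t_0$. Then
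$$\Pr(\mathcal E\cap G_f\cap G_{f'})\ge p_0^2/2-t_0\Delta\ge p_0^2/4.\tag{3}$$

**Step 2: The runs separate slowly.** Put
$$\Gamma_t=\|u_t-u_t'\|,\qquad b_t=b_t^f+b_t^{f'},\qquad R=\frac{\Delta}{4K}<1.$$
We claim that
$$\mathbb E_t\Gamma_{t+1}\le\Gamma_t+CRb_t\qquad\text{whenever }\Gamma_t<R.\tag{4}$$

Drop the index $t$. Let $m\in B_f$ and $m'\in B_{f'}$ be nearest to $v$ and $v'$. Since $2R\le\|m-m'\|\le d+\Gamma+d'$, we have
$$\Gamma<R<d+d'.\tag{5}$$
Let $s,s'$ be the two log-norms. Since $h/h'=e^{\kappa(s-s')}$, the stepsizes $h,h'$ are comparable, $|h-h'|\le Ch\Gamma$, and $(h-h')(s-s')\ge0$.

First update both states with the label $\xi f(X)$. Their difference becomes $u-u'+Z$. By (2) and smoothness,
$$\|Z\|\le Ch\Gamma,\qquad\mathbb E_tZ=-hJ(v)+h'J(v')+O(h^2\Gamma),$$
where $J=(\nabla\mathcal L_f,H\mathcal L_f)$. Now expand
$$\begin{aligned}\langle u-u',hJ(v)-h'J(v')\rangle={}&h\langle v-v',\nabla\mathcal L_f(v)-\nabla\mathcal L_f(v')\rangle+(h-h')\langle v-v',\nabla\mathcal L_f(v')\rangle\\&+hH(s-s')\big(\mathcal L_f(v)-\mathcal L_f(v')\big)+(h-h')(s-s')H\mathcal L_f(v').\end{aligned}$$
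The last term is nonnegative. On the chord from $v$ to $v'$, both the gradient norm and the negative curvature of $\mathcal L_f$ are at most $\zeta_f(v)+C\Gamma$. So each of the other three terms is at least $-Ch(\zeta_f(v)+\Gamma)\Gamma^2$, which is at least $-Cb\Gamma^2$ by (5). Therefore
$$\mathbb E_t\|u-u'+Z\|\le\big(\mathbb E_t\|u-u'+Z\|^2\big)^{1/2}\le(1+Cb)\Gamma.$$

Now restore the label $\xi f'(X)$ in the second run. This matters only if $f(X)\ne f'(X)$, which has probability $\Delta$. In that case the two labels are $f(X)$ and $f'(X)$ in some order. By Lemma 1, (2) and (5), the updated state changes by at most
$$Ch'\big(\|v'-m\|+\|v'-m'\|\big)\le Ch'(d+d')\le Cb.$$
The expected change is at most $C\Delta b\le CRb$. This proves (4).

**Step 3: Contradiction.** Let $\mathsf T$ be the first $t\ge t_0$ with $\Gamma_t\ge R$ or $\sum_{s=t_0}^tb_s>2\epsilon$. On $\mathcal E$ we have $\Gamma_{t_0}=0$. Summing (4) gives $\mathbb E[\mathbf 1_{\mathcal E}\Gamma_{t\wedge\mathsf T}]\le CR\epsilon$ for every $t\ge t_0$. By Markov's inequality,
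$$\Pr(\mathcal E,\ \mathsf T<\infty,\ \Gamma_{\mathsf T}\ge R)\le C\epsilon.$$

On the event in (3), the second stopping condition never occurs. The first must occur, because otherwise (5) gives $b_t\ge Rh_t/C$ for all $t\ge t_0$, and $\sum b_t$ diverges. Hence $p_0^2/4\le C\epsilon$. The constant does not depend on $\epsilon$ or $t_0$, so this fails for small $\epsilon$. ∎

### A.4 The Online Lower Bound with a Kink

**Lemma 4.** Let Assumptions 1 and 2 hold, run online SGD with (S1), and let $\alpha_*<\alpha<1/2$. For all but countably many $f$, the following event has probability zero: there is $m\in B_f$ with $\zeta_f(m)=0$ and $\|v_t-m\|=O(t^{-\alpha})$.

*Proof.* Couple all runs as before, and suppose the lemma fails. For some integer $A$, uncountably many $f$ then give positive probability to the event $G_f$ that such an $m$ exists with $\|v_t-m\|\le At^{-\alpha}$ for all $t\ge1$.

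Fix $\lambda_0$ with $\alpha_*<c\lambda_0<\alpha$. We will choose $\epsilon$ small, then $N$ large, and finally $\Delta$ small. Constants do not depend on these three choices.

**Step 1: Two runs agree for a long time.** Both $\mathcal F$ and the $L^1$ space of the underlying randomness are separable. So the uncountable set of pairs $(f,\mathbf 1_{G_f})$ contains a non-isolated point. This gives a target $f$ with $p_0=\Pr(G_f)>0$, and targets $f'\neq f$ along which
$$\Delta=\rho(f,f')\to0,\qquad\Pr(G_f\triangle G_{f'})\to0.$$

Put $t_0=\lceil N/\Delta\rceil$, and let $\mathcal E$ be the event that $f(X_t)=f'(X_t)$ for all $t<t_0$. Then $\Pr(\mathcal E)\to e^{-N}$. An event $G$ determined by $w_0$ and the first $j$ samples satisfies $|\Pr(G\mid\mathcal E)-\Pr(G)|\le j\Delta$. Approximating $G_f$ by such events gives
$$\Pr(G_f\cap G_{f'}\mid\mathcal E)\to p_0.\tag{6}$$

**Step 2: The remaining noise is small.** Put $x_t=v_t-v_t'$ and $R_t=\Delta+\max_{s\le t}\|x_s\|$. Let $R_\infty=\lim R_t\le3$.

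The two stochastic gradients are bounded. By Assumption 2(b), and because the labels differ with probability $\Delta$, their difference has conditional first and second moments at most $CR_t$. Thus (2) gives
$$x_{t+1}=x_t-h_t\big[\nabla\mathcal L_f(v_t)-\nabla\mathcal L_{f'}(v_t')\big]+\nu_t+O(h_t^2R_t),\tag{7}$$
with $\mathbb E_t\nu_t=0$ and $\mathbb E_t\|\nu_t\|^2\le Ch_t^2R_t$.

Let $W_t=\prod_{s=t_0}^t(1-\lambda_0h_s)^{-1}\le C(t/t_0)^{c\lambda_0}$. Since $c\lambda_0<1/2$, the martingale with increments $W_t\nu_t/R_t$, $t\ge t_0$, has total variance at most
$$\frac C\Delta\sum_{t\ge t_0}W_t^2h_t^2\le\frac C{t_0\Delta}\le\frac CN.$$
For large $N$, Doob's inequality shows that it stays within $\epsilon$ of zero with probability at least $1-p_0/2$ given $\mathcal E$. By (6), this happens together with $\mathcal E\cap G_f\cap G_{f'}$ with positive probability.

Fix such an outcome. The rest of the proof is deterministic. Since $R_t$ is nondecreasing, summation by parts gives
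$$\sup_T\Big\|\sum_{t_0\le t<T}W_t\nu_t\Big\|\le2\epsilon R_\infty.$$

**Step 3: Linearization.** Let $m,m'$ be the two limits, and put
$$R=\|m-m'\|,\qquad M=\nabla^2\mathcal L_f(m)\succeq0,\qquad y_t=x_t-(m-m').$$
Since $v_{t_0}=v'_{t_0}$, we have $y_{t_0}=m'-m$ and $\Delta/(2K)\le R\le2At_0^{-\alpha}$. Also $R\le R_\infty$ and $\|y_t\|\le\min\{2R_\infty,2At^{-\alpha}\}$.

Let $M_t$ be the average of $\nabla^2\mathcal L_f$ over the chord from $m$ to $v_t$, and define $M_t'$ likewise for $f'$. Both limits are stationary, so the bracket in (7) equals
$$M_t(v_t-m)-M_t'(v_t'-m')=My_t+(M_t-M)y_t+(M_t-M_t')(v_t'-m').$$
Assumption 2(c) gives $\|M_t-M\|\le Ct^{-\alpha}$ and $\|M_t-M_t'\|\le CR_\infty$. Therefore
$$y_{t+1}=(I-h_tM)y_t+z_t,\qquad z_t=\nu_t+O(h_tt^{-\alpha}R_\infty).$$
Since $\sum_{t\ge t_0}W_th_tt^{-\alpha}\le Ct_0^{-\alpha}$, for small $\Delta$ we obtain
$$\sup_T\Big\|\sum_{t_0\le t<T}W_tz_t\Big\|\le3\epsilon R_\infty.\tag{8}$$

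**Step 4: Fast convergence forces curvature along $m'-m$.** Let $e$ be a unit eigenvector of $M$ with eigenvalue $\lambda\ge0$. For small $\Delta$, we have $\lambda h_t\le1/2$ for all $t\ge t_0$. Solving the recursion gives
$$\langle y_T,e\rangle=\prod_{s=t_0}^{T-1}(1-\lambda h_s)\,\langle y_{t_0},e\rangle+\sum_{t=t_0}^{T-1}\ \prod_{s=t+1}^{T-1}(1-\lambda h_s)\,\langle z_t,e\rangle.\tag{9}$$
The coefficient of $W_t\langle z_t,e\rangle$ is a product of two monotone sequences in $[0,1]$. By (8) and summation by parts, the sum is $O(\epsilon R_\infty)$.

Applying this in an eigenbasis gives $\|y_T\|\le R+C\epsilon R_\infty$. Hence $R_\infty\le\Delta+2R+C\epsilon R_\infty$, and so $R_\infty\le CR$ for small $\epsilon$.

Now let $\lambda\le\lambda_0$, and divide (9) by its first product. The left side is at most $2AT^{-\alpha}W_{T-1}$ in absolute value, which tends to zero. The coefficient of $W_t\langle z_t,e\rangle$ becomes a monotone sequence in $[0,1]$. Letting $T\to\infty$ gives $|\langle m'-m,e\rangle|\le C\epsilon R$.

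Thus, up to a vector of norm $C\epsilon R$, the difference $m'-m$ lies in eigenspaces with eigenvalue above $\lambda_0$. Consequently,
$$\|M(m'-m)\|\ge\lambda_0(1-C\epsilon)R.\tag{10}$$

**Step 5: The kink limits that curvature.** Since $\nabla\mathcal L_{f'}(m')=0$,
$$\nabla\mathcal L_f(m')=(1-2q)\,\mathbb E\Big[\mathbf 1\{f(X)\neq f'(X)\}\,P_{m'}\big(\nabla\ell(m';X,f(X))-\nabla\ell(m';X,f'(X))\big)\Big].$$
By Lemma 1, its norm is at most $(1-2q)\Delta(2\gamma+\beta R)$. Moreover, $\Delta\le K\angle(m,m')\le KR+CR^2$.

Taylor's theorem gives $\nabla\mathcal L_f(m')=M(m'-m)+O(R^2)$. Combining these facts with (10),
$$\lambda_0(1-C\epsilon)\le2\gamma K(1-2q)+CR=\alpha_*/c+CR.$$
Since $R\to0$ as $\Delta\to0$, this contradicts $\lambda_0>\alpha_*/c$ for small $\epsilon$. ∎

### A.5 Proofs of Theorem 1, Theorem 4(a) and Corollary 1

For Theorem 1, discard the exceptional targets of Theorem 2. That theorem covers (S1) with $\kappa=0$ and (S2) with $\kappa=H-2$. For Theorem 4(a), discard the exceptional targets of Lemma 4 for all rational exponents in $(\alpha_*,1/2)$. We may assume $\alpha<1/2$, since decreasing $\alpha$ only enlarges the event in question.

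**Blocks.** For $j\ge1$, put $t_j=\min\{t:\tau_t\ge2^j\}$ in the smooth case and $t_j=2^j$ in the kink case. Let
$$\mu_j=\sum_{t_j\le t<t_{j+1}}k_t,\qquad s_j=\sqrt{(1+\mu_j)\,r(t_j)}.$$
In the smooth case, $\mu_j\le2^{j+1}$ and $s_j=O(2^{-j(1+\varepsilon/2)})$. In the kink case, $\mu_j\le1$ and $s_j=O(2^{-j\alpha})$. In both cases, $\sum_{t\ge t_j}k_t^2\le1/t_j\le Cr(t_j)$.

Fix a large constant $C_1$. Let $\mathsf T$ be the first $t$ at which either $h_t>C_1k_t$, or $t$ is one of the $t_j$ and
$$\mathcal L_f(v_t)-\sigma^2>r(t)+\max\{r(t),2e_n\}.$$
For online SGD, set $T_n=\infty$ and omit all terms containing $e_n$. Stop the process at $\mathsf T\wedge T_n$. Let $O_j$ be the maximum of $\|v_t-v_{t_j}\|$ over $t_j\le t\le t_{j+1}$ for the stopped process.

**Step 1: A small loss limits movement.** Condition on a regular training set, or take $n=\infty$. For $t<\mathsf T$,
$$v_{t+1}-v_t=-h_t\nabla\mathcal L_f(v_t)+\nu_t+O(k_te_n+k_t^2),$$
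where $\nu_t$ is a martingale difference of size $O(k_t)$. Hence
$$\mathbb E_t\mathcal L_f(v_{t+1})\le\mathcal L_f(v_t)-h_t\|\nabla\mathcal L_f(v_t)\|^2+C(k_te_n+k_t^2).$$
Sum over the steps of block $j$ before stopping, and use the loss bound at $t_j$. This gives
$$\mathbb E\sum_t h_t\|\nabla\mathcal L_f(v_t)\|^2\le C\big(r(t_j)+e_n\tau_{T_n}\big).$$
Over the same steps, $\sum h_t\le C_1\min\{\mu_j,\tau_{T_n}\}$. Cauchy–Schwarz for the drift and Doob's inequality for the noise now yield
$$\mathbb E\,O_j\le C\big(s_j+\sqrt{e_n}\,\tau_{T_n}\big).\tag{11}$$
For finite $n$, there are $O(\log n)$ blocks before $T_n$, and $\tau_{T_n}=O(\log n)$. So the last terms in (11) sum to $o(1)$.

**Step 2: The online limit is not Bayes-optimal.** Take $n=\infty$. On $\{\mathsf T=\infty\}$, (11) shows that $v_t$ converges almost surely. Its limit $m$ minimizes $\mathcal L_f$, so $\zeta_f(m)=0$.

In the smooth case, on this event,
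$$\sum_{t\ge t_1}h_t\|v_t-m\|\le C_1\sum_j\mu_j\sum_{i\ge j}O_i,$$
and the right side has finite expectation. If $m\in B_f$, then $\operatorname{dist}(v_t,B_f)+\zeta_f(v_t)\le C\|v_t-m\|$. Also $\sum h_t=\infty$ and $\sum h_t^2<\infty$. By Theorem 2, this has probability zero.

In the kink case, take a rational $\alpha'\in(\alpha_*,\alpha)$. The sum $\sum_j2^{j\alpha'}O_j$ has finite expectation, so $\|v_t-m\|=O(t^{-\alpha'})$ almost surely on this event, and Lemma 4 applies.

In both cases, $\Pr(\mathsf T=\infty,\ m\in B_f)=0$. Put $\varsigma_j=(\sum_{i\ge j}s_i)^{1/2}\to0$ and
$$E_j=\{\mathsf T>t_j,\ \rho(f_{v_{t_j}},f)\le\varsigma_j\}.$$
If infinitely many $E_j$ occur, then $\mathsf T=\infty$ and $m\in B_f$. Hence $\Pr(E_j)\to0$ for online SGD.

**Step 3: Multi-pass SGD.** Fix $j$. As $n\to\infty$, the first $t_j$ sampled indices are distinct with probability tending to $1$. On that event the run has the online law up to time $t_j$. For large $n$, the two stopping rules also agree up to that time. So $\Pr(E_j)$ converges to its online value.

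Suppose that $\mathsf T>T_n$ and $\operatorname{err}(v_{T_n})\le q+\omega_n$, but $E_j$ fails. For large $n$, this forces $\|v_{T_n}-v_{t_j}\|\ge\varsigma_j/(4K)$. By (11), Lemma 3 and Markov's inequality, this has probability at most $C\varsigma_j+o(1)$. Letting $n\to\infty$ and then $j\to\infty$ gives
$$\Pr\big(\mathsf T>T_n,\ \operatorname{err}(v_{T_n})\le q+\omega_n\big)\to0.$$

On a regular training set, $\operatorname{gap}(t)\le r(t)$ implies $\mathcal L_f(v_t)-\sigma^2\le r(t)+2e_n$. So the event in the theorem implies $\mathsf T>T_n$, unless $h_t>C_1k_t$ for some $t$. Under (S1), that is impossible once $C_1\ge c$. Under (S2), Lemma 2 makes its probability arbitrarily small for large $C_1$. This proves the probability statements of Theorem 1 and Theorem 4(a).

**Step 4: Bounds in expectation.** The proof used the bound on $\operatorname{gap}(t)$ only at the times $t_j$. Choose an admissible rate $\bar r$, with a smaller $\varepsilon$ or $\alpha$ and a larger $A$, so that $\sum_jr(t_j)/\bar r(t_j)\le1/2$.

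Under the hypothesis of Corollary 1, Markov's inequality gives $\operatorname{gap}(t_j)\le\bar r(t_j)$ for all $t_j\le T_n$ with probability at least $1/2$. Suppose that $\mathbb E\operatorname{err}(v_{T_n})\to q$ along a subsequence. Then for some $\omega_n\to0$, we have $\operatorname{err}(v_{T_n})\le q+\omega_n$ with probability tending to $1$ along that subsequence. This contradicts Step 3 applied to $\bar r$. ∎

### A.6 Proofs of Theorem 3 and Theorem 4(b)

Let $\theta$ be the signed angle from $v^*$ to $v$, oriented so that $\theta_0\in[\pi/4,3\pi/4]$. Put $b=(1-2q)/\pi$. Averaging over the label noise gives
$$\mathcal L_f(v)=q\,\mathbb E|\Phi|+(1-2q)\,\mathbb E\big[|\Phi|\mathbf 1\{f_v\ne f\}\big].$$
The first term is constant by symmetry. The two classifiers disagree on two arcs of length $|\theta|$, so
$$\mathcal L_f(\theta)=\sigma^2+b\int_0^\theta\varphi(\sin s)\,ds,\qquad\operatorname{err}=q+b|\theta|.\tag{12}$$

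**The mean flow.** Let $\vartheta$ solve $\vartheta'=-\mathcal L_f'(\vartheta)$ with $\vartheta(0)=\theta_0$. It is a decreasing bijection from $\mathbb R$ to $(0,\pi)$. Its inverse $\Psi$ satisfies $\Psi'=-1/\mathcal L_f'$ and $|\Psi''|\le C|\Psi'|^2$.

If $\gamma=0$, then $\cot\vartheta(s)=\cot\theta_0+bs$. If $\gamma>0$, then $(\log\vartheta)'=-2\gamma b+O(\vartheta)$. Hence, for $s\ge-2$,
$$\vartheta(s)=\Theta\big(1/(3+s)\big)\ \text{ if }\gamma=0,\qquad\vartheta(s)=\Theta(e^{-2\gamma bs})\ \text{ if }\gamma>0.\tag{13}$$

**Stepsizes.** Condition on a regular training set. Under (S2), we have $k_t\le1/(t+1/\eta_0)$. By Lemma 2, with probability at least $1-\delta/3$, we have $h_t\le C_{\delta/3}k_t\le c/(t+U)$ for all $t$, where $c=C_{\delta/3}$ and $U=1/\eta_0$. Stop the process if $h_t>c/(t+U)$. The two families can now be treated together.

Put $\tilde\tau_t=\sum_{s<t}h_s$. Before stopping, $\tilde\tau_t\le1+c\log(1+t/U)$ when $U\ge c$. By (13), on the interval $I_t=\vartheta([-2,\tilde\tau_t+2])$ we have $|\Psi'|\le V_t$, where
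$$V_t=C\big(1+\log(1+t/U)\big)^2\ \text{ if }\gamma=0,\qquad V_t=C(1+t/U)^{\alpha_*}\ \text{ if }\gamma>0.$$
Here $\alpha_*=2\gamma bc<1/2$, and $C$ does not depend on $U$. Summing over the times before stopping gives
$$\sum_th_t^2V_t^2\le\frac CU,\qquad e_n\sum_{t<T_n}h_tV_t\to0.\tag{14}$$
The limit uses $2p\alpha_*<1$ when $\gamma>0$.

**Tracking the flow.** Put $Z_t=\Psi(\theta_t)-\tilde\tau_t$, so that $Z_0=0$. Stop also when $|Z_t|>1$. The angle moves by
$$\theta_{t+1}-\theta_t=-h_tg_t+O(h_t^2),$$
where $g_t$ is the tangential component of the stochastic gradient. It is bounded, and $|\mathbb E_tg_t-\mathcal L_f'(\theta_t)|\le e_n$.

For large $U$, (14) gives $V_t|\theta_{t+1}-\theta_t|<1$, so the whole step stays in $I_t$. Taylor's theorem and $\Psi'\mathcal L_f'=-1$ give
$$Z_{t+1}-Z_t=-h_t\Psi'(\theta_t)\big(g_t-\mathcal L_f'(\theta_t)\big)+O(h_t^2V_t^2).$$
By (14), the martingale part has total variance $O(1/U)$, and the other terms sum in absolute value to $O(1/U)+o(1)$. Apply Doob's inequality and Lemmas 2 and 3. For large $U$ and then large $n$, with probability at least $1-\delta$, the training set is regular and, for all $t\le T_n$, we have $|Z_t|\le1$ and $h_t=\Theta(k_t)$.

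On this event $1+\tilde\tau_t=\Theta(\tau_t)$. Under (S1), moreover, $\tilde\tau_t=c\log(t+1)+O(1)$. By (13), $\theta_t=\Theta(\tau_t^{-1})$ if $\gamma=0$, and $\theta_t=\Theta((t+1)^{-\alpha_*})$ if $\gamma>0$. The claims about the test error follow from (12).

**The training loss.** Put $j=3$ if $\gamma=0$ and $j=2$ otherwise. By (12), $\mathcal L_f(\theta)-\sigma^2=\Theta(|\theta|^j)$ on $[-\pi,\pi]$. Integrating the gradient estimate for a regular training set gives
$$\hat{\mathcal L}(\theta)-\hat{\mathcal L}(0)=\mathcal L_f(\theta)-\sigma^2+O(e_n|\theta|).$$
It follows that $0\le\hat{\mathcal L}(0)-\min\hat{\mathcal L}\le Ce_n^{j/(j-1)}$. Since $e_n=o(\theta_t^{j-1})$ uniformly for $t\le T_n$, we conclude that $\operatorname{gap}(t)=\Theta(\theta_t^j)$. ∎

**The exceptional target of Section 3.3.** There the population loss is (12) multiplied by $2-\cos\theta$. Its derivative is Lipschitz, is positive on $(0,\pi)$, vanishes at both endpoints, and equals $\sigma^2\theta+O(\theta^2)$ near zero. The argument for $\gamma>0$ therefore applies with $\sigma^2$ in place of $2\gamma b$. When $2pc\sigma^2<1$, it gives excess error $\Theta((t+1)^{-c\sigma^2})$ and $\operatorname{gap}(t)=\Theta((t+1)^{-2c\sigma^2})$.
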